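\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\var}{Var}

\title[Locally optimal submatrices of growing size]{A sharp threshold for asymptotic normality of the number of locally optimal Gaussian submatrices of sublinear size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Iterative searches for a large average submatrix stop at submatrices that cannot be improved by exchanging rows alone or columns alone. Let $L_n(k)$ count these locally optimal $k\times k$ submatrices in an $n\times n$ matrix of independent standard Gaussians. Bhamidi, Dey and Nobel proved a central limit theorem for $L_n(k)$ with $k$ fixed. We treat all sequences with $k\to\infty$ and $k=o(n)$, and show that in this range the central limit theorem holds if and only if $k=o(n^{3/4}/\sqrt{\log n})$. If $k\sim\gamma n^{3/4}/\sqrt{\log n}$, then $L_n(k)/\E L_n(k)$ has an explicit lognormal limit. Above this scale the ratio tends to zero in probability. We also find the mean up to a factor $e^{o(k)}$, and the exact asymptotics of the relative variance for $k$ between the orders $\log n$ and $n^{3/4}/\sqrt{\log n}$. When $k\to\infty$ with $k=n^{o(1)}$, the error of the normal approximation in Wasserstein distance is at most $n^{-1/2+o(1)}$. The proofs rest on the Hermite expansion of $L_n(k)$.
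\end{abstract}
\maketitle

\section{Introduction}

A basic task in biclustering is to locate a submatrix of a data matrix whose entries are unusually large on average. Exhaustive search is infeasible, and a practical substitute is the LAS procedure of Shabalin, Weigman, Perou and Nobel \cite{SWPN}. It alternately selects the best $k$ rows for the current columns and the best $k$ columns for the current rows. Its fixed points are called locally optimal submatrices. Their number $L_n(k)$ in an $n\times n$ matrix of Gaussian noise measures how rugged the search landscape is in the absence of any signal.

Bhamidi, Dey and Nobel \cite{BDN} studied this count for fixed $k$. They obtained the asymptotics of its mean and variance and, as their principal result, proved by Stein's method that it is asymptotically normal. They left the case $k\to\infty$ open. They singled out $k$ of order $\log n$, which is the size of the largest submatrices whose average exceeds a fixed positive threshold.

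In this paper we determine for which sequences $k=o(n)$ the central limit theorem holds. For $k\to\infty$ the answer depends on the parameter
\begin{equation}\label{eq:tau}
\tau=\tau_{n,k}:=\frac{k^4\log^2(n/k)}{4n^3}.
\end{equation}
The count is asymptotically normal when $\tau\to0$. If $\tau$ has a finite positive limit, then $L_n(k)/\E L_n(k)$ is asymptotically lognormal. If $\tau\to\infty$, the typical value of $L_n(k)$ is negligible compared with its mean.

The proof identifies two sources of fluctuation. For small $k$, the centered count is close to a sum of independent functions of the individual entries. Once $k\gg(n/\log n)^{1/3}$, it is governed instead by the sum of products of pairs of entries that share a row or a column. At the threshold, the normalized count is close to an exponential of this quadratic statistic.

\subsection{Outline of the Paper}
Section~\ref{sec:results} states the results and relates them to earlier work. Section~\ref{sec:prelim} collects Gaussian tools. In Section~\ref{sec:structure} we describe a submatrix conditioned to be locally optimal and compute the mean. Section~\ref{sec:hermite} contains the main estimates, which concern the Hermite coefficients of $L_n(k)$. They give the variance in Section~\ref{sec:var} and the limit laws in Section~\ref{sec:clt}.

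\section{Statement and Discussion of Principal Results}\label{sec:results}

\subsection{Basic Definitions and Notation}
Let $[n]=\{1,\dots,n\}$ and let $\W=(w_{ij})_{i,j\in[n]}$ have independent standard Gaussian entries. For $I,J\subseteq[n]$ with $|I|=|J|=k$, the submatrix $\W_{I\times J}$ is \emph{locally optimal} if
\[
\min_{i\in I}\sum_{j\in J}w_{ij}\ge\max_{i\notin I}\sum_{j\in J}w_{ij}
\quad\text{and}\quad
\min_{j\in J}\sum_{i\in I}w_{ij}\ge\max_{j\notin J}\sum_{i\in I}w_{ij}.
\]
Let $L_n(k)$ be the number of such pairs $(I,J)$, and put
\[
\Lambda=\frac{L_n(k)}{\E L_n(k)},\qquad
\tilde L_n(k)=\frac{L_n(k)-\E L_n(k)}{\sqrt{\var L_n(k)}}.
\]

Throughout, $Z$ is a standard Gaussian variable with density $\phi$ and distribution function $\Phi=1-\bar\Phi$. We write $\Rightarrow$ for convergence in distribution and $\|\cdot\|_j$ for the $L^j$ norm. The Wasserstein distance $d_{\mathcal W}(X,Z)$ is the supremum of $|\E f(X)-\E f(Z)|$ over $1$-Lipschitz $f$. Limits are taken along an arbitrary sequence of pairs $(n,k)$ with $n\to\infty$, and inequalities are asserted far enough along the sequence. The letter $C$ denotes absolute constants that may change from line to line.

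\subsection{The Number of Local Optima}
We begin with the first two moments.

\begin{thm}[Mean]\label{thm:mean}
If $k\to\infty$ and $k=o(n)$, then
\[
\E L_n(k)=\binom nk\bigl(\pi\log(n/k)\bigr)^{-(k-1)/2}e^{o(k)}.
\]
\end{thm}

Define
\[
\psi(x)=\sum_{d\ge3}\binom{d-1}{2}^2\frac{x^{d-2}}{d!}.
\]

\begin{thm}[Variance]\label{thm:var}
Let $k\to\infty$.
\begin{enumerate}[\upshape(a)]
\item If $k=n^{o(1)}$, then $\var L_n(k)/(\E L_n(k))^2=n^{-2+o(1)}$.
\item If $\liminf k/\log n>0$ and $k=O(n^{3/4}/\sqrt{\log n})$, then
\[
\frac{\var L_n(k)}{(\E L_n(k))^2}
=(1+o(1))\left[\frac{k^2}{n^2}\,\psi\Bigl(\frac{2\log(n/k)}{k}\Bigr)+e^{\tau}-1\right].
\]
\end{enumerate}
\end{thm}

For $k\gg\log n$ the first term in the bracket is asymptotic to $k\log(n/k)/(3n^2)$. The two contributions therefore cross when $k$ has order $(n/\log n)^{1/3}$. Our main result describes the limit in distribution.

\begin{thm}[Limit laws for $L_n(k)$]\label{thm:main}
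Let $k\to\infty$ and $k=o(n)$, and suppose that $k\sqrt{\log n}/n^{3/4}\to\gamma\in[0,\infty]$.
\begin{enumerate}[\upshape(a)]
\item If $\gamma=0$, then $\tilde L_n(k)\Rightarrow Z$. If moreover $k=n^{o(1)}$, then
\[
d_{\mathcal W}(\tilde L_n(k),Z)\le n^{-1/2+o(1)}.
\]
\item If $0<\gamma<\infty$, then
\[
\frac{L_n(k)}{\E L_n(k)}\Rightarrow\exp\Bigl(\frac{\gamma^2}{8}Z-\frac{\gamma^4}{128}\Bigr).
\]
\item If $\gamma=\infty$, then $L_n(k)/\E L_n(k)\to0$ in probability.
\end{enumerate}
In cases {\upshape(b)} and {\upshape(c)}, $\tilde L_n(k)$ does not converge in distribution to $Z$.
\end{thm}

The theorem of \cite{BDN} states that $\tilde L_n(k)\Rightarrow Z$ for each fixed $k\ge1$. We use it only to cover bounded $k$ in part (a) of the following corollary.

\begin{cor}\label{cor}
\begin{enumerate}[\upshape(a)]
\item For any sequence $1\le k=o(n)$, we have $\tilde L_n(k)\Rightarrow Z$ if and only if $k=o(n^{3/4}/\sqrt{\log n})$.
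\item For every $\varepsilon>0$ there is $k_0$ such that, for each fixed $k\ge k_0$, we have $d_{\mathcal W}(\tilde L_n(k),Z)\le n^{-1/2+\varepsilon}$ for all large $n$.
\end{enumerate}
\end{cor}

For comparison, the bound in \cite{BDN} for fixed $k\ge2$ is $n^{-\beta_k+o(1)}$, where
\[
\beta_k=\frac{2(k-1)}{(k+1)(k^2+2k-1)}
\]
tends to zero as $k$ grows.

\subsection{Discussion}

\subsubsection{Large average submatrices}
The closest earlier work is \cite{BDN}, from which we take the problem and the ANOVA representation of local optimality used in Section~\ref{sec:structure}. The case $k=1$ falls under a theorem of Baldi, Rinott and Stein \cite{BRS}. Gamarnik and Li \cite{GL} analyzed the output of LAS for fixed $k$ and gave a better greedy algorithm. Later papers study the global maximum and algorithmic barriers, for matrices and for tensors \cite{BGG,HK,Sto}, and replica predictions appear in \cite{EKPZ}. We know of no earlier limit theorem for $L_n(k)$ with unbounded $k$.

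\subsubsection{Orthogonal expansions}
Deriving normal and lognormal limits for a large count from an orthogonal expansion is a strategy due to Janson \cite{J94}, who applied it to spanning trees, Hamilton cycles and perfect matchings in random graphs. We regard $\Lambda$ as the likelihood ratio of a model with one planted local optimum, and compute its Hermite coefficients as expectations in that model. This device is standard in the low-degree method; see \cite{KWB}.

Two features require additional work here. First, planting a local optimum constrains every row and every column of $\W$, so the expansion is not confined to the planted block. Second, the lowest-order terms cancel, and the estimates must retain this cancellation to reach the threshold. For the second point we use the invariance of $L_n(k)$ under adding a constant to all entries.

\subsubsection{Open questions}
We do not identify the fluctuations of $\log L_n(k)$ when $\tau\to\infty$, and we do not treat $k$ proportional to $n$. We also do not claim that the rate in Theorem~\ref{thm:main}(a) is optimal.

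\section{Preliminary Results}\label{sec:prelim}

\subsection{Hermite polynomials}
For a multi-index $\alpha$ write $|\alpha|=\sum_e\alpha_e$, $\alpha!=\prod_e\alpha_e!$ and $H_\alpha(x)=\prod_eH_{\alpha_e}(x_e)$, where the $H_d$ are the monic Hermite polynomials. Thus
\begin{equation}\label{eq:gen}
e^{\langle a,x\rangle-|a|^2/2}=\sum_\alpha a^\alpha H_\alpha(x)/\alpha!,
\end{equation}
and the functions $H_\alpha/\sqrt{\alpha!}$ form an orthonormal basis for the standard Gaussian measure.

Comparing coefficients in \eqref{eq:gen} gives two identities. If $X$ is Gaussian with mean $M$ and covariance $\mathrm{Id}-Q$, where $0\le Q\le\mathrm{Id}$, then
\begin{equation}\label{eq:complex}
\E H_\alpha(X)=\E(M+\ii G)^\alpha,\qquad G\sim N(0,Q),\quad \ii=\sqrt{-1}.
\end{equation}
In particular $H_d(x)=\E(x+\ii Z)^d$. If $X$ is standard Gaussian in $\R^k$ and $r=k^{-1/2}\sum_jX_j$, then
\begin{equation}\label{eq:rowcond}
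\E[H_\alpha(X)\mid r]=k^{-|\alpha|/2}H_{|\alpha|}(r).
\end{equation}

We use the following known results.
\begin{enumerate}[\upshape(F1)]
\item Hypercontractivity \cite[Chapter 5]{J97}: for $j\ge2$,
\[
\Bigl\|\sum_\alpha a_\alpha H_\alpha/\alpha!\Bigr\|_j^2\le\sum_\alpha(j-1)^{|\alpha|}a_\alpha^2/\alpha!.
\]
\item The Peccati--Tudor theorem \cite{PT}: suppose two sequences of unit-variance variables lie in Wiener chaoses of fixed distinct orders, and each converges in law to $Z$. Then they converge jointly to independent standard Gaussians.
\item The standardized sum of $\ell$ independent copies of a centered variable $X$ is within Wasserstein distance $C\ell^{-1/2}\|X\|_3^3/\|X\|_2^3$ of $Z$; see \cite{CGS}.
\end{enumerate}

\subsection{Gaussian vectors conditioned on a convex set}
Let $X$ be a standard Gaussian vector conditioned on a convex set of positive probability. Its law is log-concave, so Borell's lemma \cite{Bor} gives
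\begin{equation}\label{eq:borell}
\|\langle a,X\rangle\|_j\le Cj\,\|\langle a,X\rangle\|_1,\qquad j\ge1.
\end{equation}
Harg\'e's inequality \cite{Har} states that, for convex $f$, the mean of $f(X-\E X)$ is at most the standard Gaussian mean of $f$. Hence, for a linear map $T$ into $\R^\ell$ of norm at most one,
\begin{equation}\label{eq:harge}
\E\exp\bigl(\eta|TX-\E TX|^2\bigr)\le(1-2\eta)^{-\ell/2},\qquad 0\le\eta<1/2.
\end{equation}

\subsection{A truncated Gaussian variable}
Put $q(x)=\bar\Phi(x)/\Phi(x)$. For $d\ge1$ and $0\le r\le1$ define
\[
g_d(x)=\E[H_d(Z)\mid Z\le x]=-\frac{H_{d-1}(x)\phi(x)}{\Phi(x)},
\qquad
\kappa_r(x)=\sum_{d\ge1}\frac{r^dg_d(x)^2}{d!}.
\]

\begin{lem}\label{lem:kappa}
We have $\kappa_r(x)\le q(x)$. If $r\le1/2$, then $\kappa_r(x)\le3q(x)^2e^{r\max(x,0)^2}$. If $r\le 1/2$ and $x\ge0$, then also $\kappa_r(x)\le3q(x)^{4/3}$.
\end{lem}

\begin{proof}
Let $Z,Z'$ be jointly standard Gaussian with correlation $r$. By Mehler's formula, $\Phi(x)^2\kappa_r(x)$ is the covariance of the indicators of $\{Z>x\}$ and $\{Z'>x\}$. In particular $\kappa_r\le\kappa_1=q$.

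Now let $r\le1/2$. The covariance matrix of $(Z,Z')$ has largest eigenvalue $1+r$. Bounding the joint density accordingly gives
\[
\pr(Z>x,Z'>x)\le\frac{1+r}{\sqrt{1-r^2}}\,\bar\Phi\Bigl(\frac{x}{\sqrt{1+r}}\Bigr)^2.
\]
For $x<0$ we have $\bar\Phi(x/\sqrt{1+r})\le\bar\Phi(x)$. For $x\ge0$, the monotonicity of $xe^{x^2/2}\bar\Phi(x)$ gives
\[
\bar\Phi(x/\sqrt{1+r})^2\le(1+r)e^{rx^2/(1+r)}\bar\Phi(x)^2.
\]
Since $(1+r)^2/\sqrt{1-r^2}\le3$, the second bound follows. For the third, use $r/(1+r)\le1/3$ and $q(x)\le e^{-x^2/2}$ for $x\ge0$.
\end{proof}

\section{Structure of Local Optima}\label{sec:structure}

In the rest of the paper, except in the proof of Corollary~\ref{cor}, we assume $k\to\infty$ and $k=o(n)$. Put $\delta=k/n$ and $N=n-k$. Let $b$ be the unique positive solution of
\begin{equation}\label{eq:b}
N\frac{\phi(b)}{\Phi(b)}=\frac{kb}{2},\qquad\text{and put}\quad\mu=\frac{b^2}{k}.
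\end{equation}
Then $b^2\sim2\log(1/\delta)\to\infty$ and $q(b)\sim\bar\Phi(b)\sim\delta/2$.

Let $p=p(n,k)$ be the probability that the block $\W_{[k]\times[k]}$ is locally optimal. We write $\pr_*$ and $\E_*$ for probability and expectation conditional on this event. The event is a convex cone, so \eqref{eq:borell} and \eqref{eq:harge} apply under $\pr_*$.

As in \cite{BDN}, write the ANOVA decomposition of the block as
\begin{equation}\label{eq:anova}
w_{ij}=\frac{z+\rho_i+\rho'_j}{\sqrt k}+\tilde w_{ij},\qquad i,j\in[k].
\end{equation}
Here $\rho$, $\rho'$, and all rows and columns of $\tilde w$ sum to zero. Under $\pr$ the four components are independent, $z\sim N(0,1/k)$, and $\rho,\rho'$ are standard Gaussian on the zero-sum hyperplane of $\R^k$. Put
\[
A=-\min_i\rho_i,\quad A'=-\min_j\rho'_j,\quad m=z-A,\quad m'=z-A',\quad\Psi=\Phi(m)\Phi(m').
\]
The smallest row and column sums of the block are $\sqrt k\,m$ and $\sqrt k\,m'$. Hence $p=\E\Psi^N$, and the law of the block under $\pr_*$ has density $\Psi^N/p$ with respect to its law under $\pr$.

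Under $\pr_*$ and given the block, the vectors $(w_{ij})_{j\le k}$ for $i>k$ and $(w_{ij})_{i\le k}$ for $j>k$ are independent. They are standard Gaussian vectors conditioned to have sum at most $\sqrt k\,m$ and $\sqrt k\,m'$, respectively. The remaining entries are unaffected by the conditioning.

\begin{prop}\label{prop:structure}
The following hold, with norms taken under $\pr_*$.
\begin{enumerate}[\upshape(a)]
\item $p=\binom nk^{-1}(\pi b^2/2)^{-(k-1)/2}e^{o(k)}$.
\item $b(m-b)\to0$ in $\pr_*$-probability, and for all $j\ge1$,
\[
\|m-b\|_j+\|z-b\|_j+\|\rho_1\|_j\le Cj/b.
\]
\item $\|q(m)\|_k\le C\delta$.
\item For fixed $d,j\ge1$, we have $g_d(m)/(\delta b^d)\to-1/2$ in $L^j(\pr_*)$.
\end{enumerate}
The same statements hold for $m'$ and $\rho'$.
\end{prop}

Since $\E L_n(k)=\binom nk^2p$, part (a) proves Theorem~\ref{thm:mean}.

\begin{proof}
(a) Define
\[
D(y)=\frac Nk\bigl[\log\Phi(b)-\log\Phi(b+y/b)\bigr]+\frac y2.
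\]
This function is convex, and $D(0)=D'(0)=0$ by \eqref{eq:b}. Since $\bar\Phi(b+y/b)/\bar\Phi(b)\to e^{-y}$, we have $D(y)\to(e^{-y}-1+y)/2$ locally uniformly. By convexity, for each fixed $\eta>0$ there is $c_\eta>0$ such that
\begin{equation}\label{eq:D}
D(y)\ge c_\eta|y|\qquad\text{for }|y|\ge\eta,
\end{equation}
and we may take $c_1=1/6$.

Set $y=b(m-b)$ and $y'=b(m'-b)$. Using $y+y'=2b(z-b)-b(A+A')$, we get
\[
e^{-(kz^2+|\rho|^2+|\rho'|^2)/2}\,\Psi^N=\Phi(b)^{2N}e^{-kb^2/2}\,e^{-kb(A+A')/2}\,e^{-\Delta},
\]
where
\[
\Delta=\tfrac12\bigl(k(z-b)^2+|\rho|^2+|\rho'|^2\bigr)+kD(y)+kD(y').
\]

Take $k$ independent exponential variables of rate $b/2$, subtract their average from each, and call the resulting law $\nu$. Integration along $(1,\dots,1)$ shows that $\nu$ has density $k^{-1/2}(b/2)^{k-1}e^{-kbA/2}$ on the zero-sum hyperplane. Under $\nu$, the variable $kbA/2$ has the Gamma$(k-1,1)$ law and $\E|\rho|^2=4(k-1)/b^2$. Changing variables from $z$ to $y$ gives
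\begin{equation}\label{eq:p}
p=\frac{k^{3/2}}{\sqrt{2\pi}\,b}\Bigl(\frac{2}{\pi b^2}\Bigr)^{k-1}\Phi(b)^{2N}e^{-kb^2/2}\,\mathcal J,
\qquad
\mathcal J=\int e^{-\Delta}\,dy\,\nu(d\rho)\,\nu(d\rho').
\end{equation}

By \eqref{eq:D}, $\mathcal J\le\int e^{-kD(y)}dy\le C$. For a lower bound, fix $\eta\in(0,1)$ and restrict the integral to the set where
\[
|y|,\ |bA-2|,\ |bA'-2|\le\eta\quad\text{and}\quad|\rho|^2+|\rho'|^2\le k/b.
\]
This set has measure $2\eta+o(1)$. On it $|y'|\le3\eta$ and $|z-b|\le C/b$, so $\Delta\le(C\eta^2+o(1))k$. As $\eta$ is arbitrary, $\mathcal J=e^{o(k)}$. Part (a) now follows from \eqref{eq:p} and
\[
\Phi(b)^{2N}=e^{-k+o(k)},\qquad e^{-b^2/2}\sim\delta\sqrt{\pi b^2/2},\qquad\binom nk=(e/\delta)^ke^{o(k)}.
\]

(b) Under $\pr_*$, the density of $(y,\rho,\rho')$ with respect to $dy\otimes\nu\otimes\nu$ is $e^{-\Delta}/\mathcal J\le e^{o(k)}e^{-kD(y)}$. By \eqref{eq:D}, $y\to0$ in probability and $\E_*e^{k|y|/12}\le C^k$. The Gamma law gives $\E_*e^{kbA/4}\le C^k$. By Jensen's inequality, $\E_*e^{|y|/12}$ and $\E_*e^{bA/4}$ are bounded. This proves the moment bounds for $m-b=y/b$ and $z-b=y/b+A$.

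By exchangeability $\E_*\rho_1=0$. Since $\rho_1\ge-A$, we get $\E_*|\rho_1|\le2\E_*A\le C/b$. Now apply \eqref{eq:borell}.

(c) Let $n'=\lfloor n/5\rfloor$. Part (a), applied to both $(n,k)$ and $(n',k)$, gives
\begin{equation}\label{eq:ratio}
\frac{p(n',k)}{p}\le C^k,\qquad\frac{p(n',k)}{p^2\binom{n'}k}\le(Cb)^k.
\end{equation}
By Bernoulli's inequality, $q(m)/(2\delta)\le(1+q(m))^{1/(2\delta)}=\Phi(m)^{-n/(2k)}$. Therefore
\[
\E_*\bigl(q(m)/(2\delta)\bigr)^k\le\E_*\Psi^{n'-n}=p(n',k)/p\le C^k.
\]

(d) Write
\[
-\frac{g_d(m)}{\delta b^d}=\frac{q(m)}{\delta}\cdot\frac{\phi(m)}{b\bar\Phi(m)}\cdot\frac{H_{d-1}(m)}{b^{d-1}}.
\]
By (b), the three factors converge in probability to $1/2$, $1$ and $1$. By (b), (c) and the bound $\phi(x)/\bar\Phi(x)\le1+|x|$, they are bounded in every fixed $L^j$.
\end{proof}

\section{The Hermite Expansion}\label{sec:hermite}

Write $\Lambda=\sum_\alpha c(\alpha)H_\alpha(\W)/\alpha!$, where $\alpha$ ranges over $n\times n$ arrays of nonnegative integers and $c(\alpha)=\E[\Lambda H_\alpha(\W)]$. The \emph{weight} of a family $\mathcal A$ of arrays is
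\[
\cE(\mathcal A)=\sum_{\alpha\in\mathcal A}c(\alpha)^2/\alpha!,
\qquad\text{so that}\quad\var\Lambda=\cE(\alpha\ne0).
\]
We view $\alpha$ as a bipartite multigraph with $\alpha_{ij}$ edges between row $i$ and column $j$. Its vertex set $V(\alpha)$ consists of the rows and columns $x$ of positive degree $d_x$, and $v(\alpha)=|V(\alpha)|$.

A \emph{cherry} is a path with two edges and three vertices. There are $K=n^2(n-1)$ cherries. A \emph{cherry forest} is a union of vertex-disjoint cherries. An \emph{isolated edge} is a connected component consisting of one edge of multiplicity one.

\subsection{A formula for the coefficients}
The coefficient $c(\alpha)$ is the average, over a uniform choice of $(I,J)$, of the mean of $H_\alpha(\W)$ given that $\W_{I\times J}$ is locally optimal. Call a vertex of $\alpha$ \emph{inner} if it is a row in $I$ or a column in $J$, and \emph{outer} otherwise.

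For $U\subseteq V(\alpha)$, let $\pi_U$ be the probability that $U$ is the set of outer vertices. Let $s$ and $t$ count the rows and columns in $V(\alpha)\setminus U$. Then $\pi_U\le\delta^{s+t}$, and $\pi_U\sim\delta^{s+t}$ if $v(\alpha)$ is bounded. Only sets $U$ with $\pi_U>0$ are considered below, so $s,t\le k$.

If an edge has both ends in $U$, its entry is independent of the conditioning event and the other entries, and the conditional mean vanishes. So only independent sets $U$ of the graph contribute. The description of $\pr_*$ and \eqref{eq:rowcond} give
\begin{equation}\label{eq:coef}
c(\alpha)=\sum_{U\text{ independent}}\pi_U\,c_U(\alpha),
\end{equation}
where
\[
c_U(\alpha)=\E_*\Bigl[H_\beta(\W)\prod_{\text{rows }i\in U}k^{-d_i/2}g_{d_i}(m)\prod_{\text{columns }j\in U}k^{-d_j/2}g_{d_j}(m')\Bigr].
\]
Here $\beta$ is the restriction of $\alpha$ to the inner vertices, relabeled as an array on $[s]\times[t]$.

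The density $\Psi^N/p$ does not involve $\tilde w$. Hence, under $\pr_*$ and given $(z,\rho,\rho')$, the matrix $\W_{[s]\times[t]}$ is Gaussian with mean $M$ and covariance $\mathrm{Id}-Q$, where
\[
M_{ij}=\frac{z+\rho_i+\rho'_j}{\sqrt k},\qquad
Q_{ij,i'j'}=\frac{1_{\{i=i'\}}+1_{\{j=j'\}}}{k}-\frac1{k^2}.
\]
We have $Q\ge0$, $\|Q\|\le(s+t)/k$ and $\operatorname{tr}Q\le2st/k$. By \eqref{eq:complex},
\begin{equation}\label{eq:inner}
\E_*[H_\beta(\W)\mid z,\rho,\rho']=\E_G(M+\ii G)^\beta,\qquad G\sim N(0,Q).
\end{equation}

\begin{lem}\label{lem:fixed}
Uniformly over $\alpha$ with $|\alpha|$ bounded,
\[
c(\alpha)=\delta^{v(\alpha)}\mu^{|\alpha|/2}\Bigl(\sum_{U\text{ independent}}(-1/2)^{|U|}+o(1)\Bigr).
\]
In particular, if $j$ is fixed and $\alpha$ is a forest of $j$ cherries, then $c(\alpha)\sim(-\sqrt{\tau/K})^j$.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:structure}(b), $(M_e+\ii G_e)/\sqrt\mu\to1$ in every $L^j$, for each entry $e$. Insert this, \eqref{eq:inner} and Proposition~\ref{prop:structure}(d) into \eqref{eq:coef} to get the first claim. The sum over $U$ is multiplicative over components and equals $1-\frac32+\frac14=-\frac14$ for a cherry. Finally, $K\delta^6\mu^2/16\sim\tau$.
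\end{proof}

For an array supported on one entry the sum in Lemma~\ref{lem:fixed} is zero, so a finer estimate is needed. Put $a_d=\E[\Lambda H_d(w_{11})]$.

\begin{lem}\label{lem:single}
We have $a_1=a_2=0$. There is a sequence $\varepsilon_n\to0$ such that, for $3\le d\le b$,
\[
a_d=-\delta^2k^{-d/2}b^{d-2}\left[\binom{d-1}2+\varepsilon_{n,d}\right],\qquad|\varepsilon_{n,d}|\le\varepsilon_nC^d.
\]
\end{lem}

\begin{proof}
The count is unchanged when a constant is added to all entries, so it is independent of $\sum_ew_e$. It is unchanged when $\W$ is multiplied by a positive number, so it is independent of $\sum_ew_e^2$. By symmetry among the entries, $a_1=a_2=0$.

Let $Z$ be independent of $\W$ and put
\[
\zeta=z-b+\rho_1+\rho_1'+\ii\sqrt{2-1/k}\,Z,\qquad
\zeta'=m-b+\ii Z,\qquad
X=\frac{2N\phi(m)}{kb\,\Phi(m)}.
\]
In \eqref{eq:coef}, the empty set has $\pi_U=\delta^2$ and each of the two singletons has $\pi_U=\delta^2N/k$. Using \eqref{eq:inner} and \eqref{eq:complex}, we obtain for $d\ge1$
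\[
\frac{a_d}{\delta^2k^{-d/2}b^{d-2}}=b^2\,\E_*\bigl[(1+\zeta/b)^d-X(1+\zeta'/b)^{d-1}\bigr].
\]
By Proposition~\ref{prop:structure}, $X\to1$ in $L^2$, and $\|\zeta\|_j,\|\zeta'\|_j\le Cj$ for all $j\ge1$.

Expand both powers to second order. For complex $x$ and integers $d\ge0$,
\[
\Bigl|(1+x)^d-1-dx-\binom d2x^2\Bigr|\le d^3|x|^3(1+|x|)^d.
\]
For $d\le b$ we have $\|1+|\zeta|/b\|_{4d}\le C$, and likewise for $\zeta'$. H\"older's inequality therefore gives
\[
\frac{a_d}{\delta^2k^{-d/2}b^{d-2}}=P(d)+O(C^d/b),\qquad1\le d\le b,
\]
where $P$ is a polynomial in $d$ of degree at most two. Its quadratic coefficient is
\[
\tfrac12\E_*[\zeta^2-X\zeta'^2]\to\tfrac12(-2+1)=-\tfrac12.
\]
Since $a_1=a_2=0$, both $P(1)$ and $P(2)$ are $O(1/b)$. Thus $P(d)=-(1+o(1))\binom{d-1}2+O(d/b)$, which proves the lemma.
\end{proof}

\subsection{Bounds in terms of the number of vertices}
We next bound weighted sums of squares of the coefficients. The numbers $(1/3)^{s+t}(2/3)^{|U|}$ sum to one over all $U\subseteq V(\alpha)$. Applying Cauchy--Schwarz to \eqref{eq:coef} with these weights gives
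\begin{equation}\label{eq:CS}
c(\alpha)^2\le\sum_{U\text{ independent}}(3\delta^2)^{s+t}(3/2)^{|U|}c_U(\alpha)^2.
\end{equation}

Fix $\theta\ge1$ and suppose $U$ has $u$ rows and $u'$ columns. Let $\Xi_{u,u'}$ be the random vector, depending also on $s,t,\theta$, whose coordinates are
\[
\prod_{i=1}^u\frac{(\theta t/k)^{d_i/2}g_{d_i}(m)}{\sqrt{d_i!}}\ \prod_{j=1}^{u'}\frac{(\theta s/k)^{d'_j/2}g_{d'_j}(m')}{\sqrt{d'_j!}},\qquad d_i,d'_j\ge1.
\]
We use it only when $\theta s,\theta t\le k$. Its squared $\ell^2$ norm is
\begin{equation}\label{eq:Xi}
|\Xi_{u,u'}|^2=\kappa_{\theta t/k}(m)^u\,\kappa_{\theta s/k}(m')^{u'}.
\end{equation}

Once the inner and outer vertices are chosen, $\alpha$ is determined by $\beta$ and by one nonzero multi-index for each outer vertex. The sum of the reciprocal factorials of all multi-indices of total degree $d$ on $t$ coordinates is $t^d/d!$. The inner vertices can be chosen in at most $n^{s+t}/(s!\,t!)$ ways. Summing \eqref{eq:CS} thus gives
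\begin{multline}\label{eq:master}
\sum_{v(\alpha)=v}\frac{\theta^{|\alpha|}c(\alpha)^2}{\alpha!}
\le\sum_{\substack{s+t+u+u'=v\\ s,t\le k}}\frac{(3k\delta)^{s+t}}{s!\,t!}\binom nu\binom n{u'}\Bigl(\frac32\Bigr)^{u+u'}\\
\times\sum_\beta\frac{\theta^{|\beta|}}{\beta!}\bigl|\E_*[H_\beta(\W)\,\Xi_{u,u'}]\bigr|^2,
\end{multline}
where $\beta$ ranges over all arrays on $[s]\times[t]$.

\begin{prop}\label{prop:few}
If $\theta\ge1$, $v\ge2$ and $\theta v\le k/100$, then
\[
\sum_{v(\alpha)=v}\frac{\theta^{|\alpha|}c(\alpha)^2}{\alpha!}\le\Bigl(\frac{Ck^2}{nv}\Bigr)^v\exp(7\theta\mu v^2).
\]
\end{prop}

\begin{proof}
Put $\eta=\theta v/k\le1/100$. By \eqref{eq:inner} and Jensen's inequality, the sum over $\beta$ in \eqref{eq:master} is at most $\E_*[\Gamma\,|\Xi_{u,u'}|^2]$, where
\[
\Gamma=\sum_\beta\frac{\theta^{|\beta|}}{\beta!}\bigl(\E_G(M+\ii G)^\beta\bigr)^2
=\sum_{d\ge0}\frac{\theta^d}{d!}\,\E_{G,G'}\Bigl(\sum_e(M_e+\ii G_e)(M_e+\ii G'_e)\Bigr)^d
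\]
and $G'$ is an independent copy of $G$. The sum over $e$ has modulus at most $|M|^2+(|G|^2+|G'|^2)/2$. Since $\theta\|Q\|\le\eta$, it follows that
\[
\Gamma\le e^{\theta|M|^2}\det(\mathrm{Id}-\theta Q)^{-1}\le e^{\theta|M|^2+2\theta\operatorname{tr}Q}\le e^{\theta|M|^2+v}.
\]
As $m,m'\le z$, Lemma~\ref{lem:kappa} and \eqref{eq:Xi} give
\[
|\Xi_{u,u'}|^2\le3^vq(m)^{2u}q(m')^{2u'}\exp\bigl(\theta(tu+su')z^2/k\bigr).
\]

Let $\xi=(\sqrt v\,z,\rho_1,\dots,\rho_s,\rho'_1,\dots,\rho'_t)$. Using $kM_{ij}^2\le3(z^2+\rho_i^2+\rho_j'^2)$, we find
\[
\Gamma\,|\Xi_{u,u'}|^2\le C^vq(m)^{2u}q(m')^{2u'}e^{3\eta|\xi|^2}.
\]
Under $\pr$ the covariance of $\xi$ is at most the identity, so the linear map $\W\mapsto\xi$ has norm at most one. Also $|\E_*\xi|^2=v(\E_*z)^2\le\frac76vb^2$. Hence \eqref{eq:harge} yields
\[
\E_*e^{6\eta|\xi|^2}\le e^{14\eta vb^2}(1-24\eta)^{-(v+1)/2}.
\]
Since $4(u+u')\le k$, Proposition~\ref{prop:structure}(c) and H\"older's inequality give
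\[
\E_*[q(m)^{4u}q(m')^{4u'}]\le(C\delta)^{4(u+u')}.
\]

By Cauchy--Schwarz, the sum over $\beta$ is at most $C^v\delta^{2(u+u')}e^{7\theta\mu v^2}$. The right side of \eqref{eq:master} is therefore at most
\[
e^{7\theta\mu v^2}\Bigl(\frac{Ck^2}{n}\Bigr)^v\sum_{s+t+u+u'=v}\frac1{s!\,t!\,u!\,u'!}.
\]
The last sum equals $4^v/v!\le(4e/v)^v$.
\end{proof}

\begin{prop}\label{prop:many}
$\cE(v(\alpha)>k/100)\le\delta^{k/2000}$.
\end{prop}

\begin{proof}
Take $\theta=1$ and sum \eqref{eq:master} over $v>k/100$. For fixed $s,t$, let $\Xi$ be the direct sum of the vectors
\[
\Bigl[\binom nu\binom n{u'}(3/2)^{u+u'}\Bigr]^{1/2}\Xi_{u,u'},\qquad s+t+u+u'>k/100.
\]
Parseval's identity in the entries of $\W_{[s]\times[t]}$ gives
\begin{equation}\label{eq:many}
\cE(v(\alpha)>k/100)\le\sum_{s,t\le k}\frac{(3k\delta)^{s+t}}{s!\,t!}\,p^{-2}\,\E\bigl|\E[\Psi^N\Xi\mid\W_{[s]\times[t]}]\bigr|^2.
\end{equation}

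Let $\omega_{s,t}=\delta^{k/1400}$ if $s+t\le k/200$, and $\omega_{s,t}=1$ otherwise. We claim that
\begin{equation}\label{eq:Xibound}
|\Xi|^2\le\omega_{s,t}\Psi^{-8n/5}.
\end{equation}
From $\kappa_r\le q$ and $1+\frac32q\le(1+q)^{3/2}=\Phi^{-3/2}$ we always have
\[
|\Xi|^2\le\bigl(1+\tfrac32q(m)\bigr)^n\bigl(1+\tfrac32q(m')\bigr)^n\le\Psi^{-3n/2}.
\]
This settles the case $s+t>k/200$. Suppose $s+t\le k/200$, so that $u+u'>k/200$ in every summand. If both $q(m)$ and $q(m')$ are at most $\sqrt\delta$, then $m,m'>0$. By Lemma~\ref{lem:kappa}, each factor $\kappa$ in \eqref{eq:Xi} is then at most $3\delta^{1/6}\le\delta^{1/7}$ times the corresponding $q$. Thus $|\Xi|^2\le\delta^{k/1400}\Psi^{-3n/2}$. Otherwise
\[
\Psi^{n/10}\le(1+\sqrt\delta)^{-n/10}\le e^{-k/(20\sqrt\delta)}\le\delta^k.
\]
In both cases \eqref{eq:Xibound} follows.

With $n'=\lfloor n/5\rfloor$, the last expectation in \eqref{eq:many} is now at most $\omega_{s,t}\E f^2$, where
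\[
f=\E[\Psi^{n'-k}\mid\W_{[s]\times[t]}].
\]
This is the conditional probability that the block is locally optimal in an $n'\times n'$ matrix. In particular $\E f=p(n',k)$.

On that event, rows $s+1,\dots,k$ have the largest sums over the columns $[k]$ among rows $s+1,\dots,n'$. This property is independent of the first $s$ rows and has probability $\binom{n'-s}{k-s}^{-1}$. The same argument applies to columns. So, with $\ell=\min(s,t)$,
\[
\binom{n'}kf\le\frac{\binom{n'}k}{\binom{n'-\ell}{k-\ell}}=\frac{\binom{n'}\ell}{\binom k\ell}\le\Bigl(\frac{en'}k\Bigr)^\ell\le\delta^{-(s+t)/2}.
\]
By \eqref{eq:ratio}, $p^{-2}\E f^2\le(Cb)^k\delta^{-(s+t)/2}$. Since $\delta^{(s+t)/2}\omega_{s,t}\le\delta^{k/1400}$ for all $s,t$, the right side of \eqref{eq:many} is at most $(Cb)^ke^{6k}\delta^{k/1400}$. This is at most $\delta^{k/2000}$ because $b^2\sim2\log(1/\delta)$ and $\delta\to0$.
\end{proof}

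\subsection{Isolated edges}
Proposition~\ref{prop:few} ignores the cancellation for isolated edges seen in Lemma~\ref{lem:fixed}. The next lemma recovers it for graphs of growing size.

\begin{lem}\label{lem:iso}
For $1\le d\le n/4$,
\[
\cE(|\alpha|=d,\ \alpha\text{ has an isolated edge})\le\frac{4d^2}{n}\,\cE(|\alpha|=d).
\]
\end{lem}

\begin{proof}
By \eqref{eq:gen}, $\E\Lambda(\W+x)=\sum_\alpha c(\alpha)x^\alpha/\alpha!$ for every deterministic matrix $x$. This entire function is constant in the direction of the all-ones matrix. Differentiating in that direction gives
\begin{equation}\label{eq:shift}
\sum_ec(\beta+e)=0\qquad\text{for every }\beta,
\end{equation}
where $\beta+e$ is $\beta$ with one edge added at position $e$.

Let $|\beta|=d-1$. Call $e$ free if neither its row nor its column is in $V(\beta)$. At least $n^2/2$ positions are free and at most $2dn$ are not. By symmetry, $c(\beta+e)$ has the same value for all free $e$. Hence \eqref{eq:shift} and Cauchy--Schwarz give
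\[
\sum_{e\text{ free}}c(\beta+e)^2\le\frac{4d}n\sum_ec(\beta+e)^2.
\]
Divide by $\beta!$ and sum over $\beta$. On the left, $c(\alpha)^2/\alpha!$ occurs once for each isolated edge of $\alpha$. In the sum on the right it occurs with coefficient $\sum_e\alpha_e=d$.
\end{proof}

\section{Variance Asymptotics}\label{sec:var}

\subsection{Single entries}
The part of $\Lambda$ with $v(\alpha)=2$ is a sum of independent terms,
\[
S=\sum_eh(w_e),\qquad h=\sum_{d\ge3}a_dH_d/d!.
\]

\begin{lem}\label{lem:S}
If $\mu=O(1)$, then $\|S\|_2^2\sim\delta^2\psi(\mu)$. If $\mu\to0$, the terms with $d=3$ carry a fraction $1-o(1)$ of $\|S\|_2^2$.
\end{lem}

\begin{proof}
We have $\|S\|_2^2=n^2\sum_da_d^2/d!$. By Lemma~\ref{lem:single}, the terms with $d\le b$ contribute
\[
\delta^2\sum_{3\le d\le b}\frac{\mu^{d-2}}{d!}\left[\binom{d-1}2+\varepsilon_{n,d}\right]^2=\delta^2\bigl(\psi(\mu)+o(\mu)\bigr).
\]
For the other terms, apply Proposition~\ref{prop:few} with $v=2$ and $\theta=\max(2,1/\mu)$. They contribute
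\[
O(k^2\delta^2\theta^{-b})=O(k^2\delta^2\mu^32^{-b})=O(\delta^2\mu\,b^42^{-b})=o(\delta^2\mu).
\]
Both claims follow, since $\psi(\mu)\ge\mu/6$, with asymptotic equality as $\mu\to0$.
\end{proof}

\subsection{Small submatrices}

\begin{prop}\label{prop:small}
If $k=n^{o(1)}$, then
\[
\|S\|_2^2=n^{-2+o(1)},\qquad\|\Lambda-1-S\|_2^2\le n^{-3+o(1)},\qquad\|h(Z)\|_4\le n^{o(1)}\|h(Z)\|_2.
\]
\end{prop}

\begin{proof}
Since $k\to\infty$, we have $\mu=o(\log n)$. By (F1) and Proposition~\ref{prop:few} with $v=2$ and $\theta=3$,
\[
n^2\|h(Z)\|_4^2\le n^2\sum_d3^da_d^2/d!\le Ck^4n^{-2}e^{84\mu}=n^{-2+o(1)}.
\]
By Lemma~\ref{lem:single}, $n^2\|h(Z)\|_2^2\ge n^2a_3^2/6\sim kb^2/(6n^2)$. These two bounds give the first and third claims.

For the second, use Proposition~\ref{prop:few} with $\theta=1$. The weight of $v=3$ is at most $n^{-3+o(1)}$. For $4\le v\le k/100$ we have $e^{7\mu v}\le e^{0.07b^2}\le n^{1/4}$. These values of $v$ therefore have total weight at most $\sum_{v\ge4}(Ck^2n^{-3/4})^v=n^{-3+o(1)}$. The remaining weight is $o(n^{-3})$ by Proposition~\ref{prop:many}.
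\end{proof}

\subsection{Large submatrices}
For $1\le j\le1/(3\mu)$, let $F_j$ be the part of the expansion of $\Lambda$ indexed by forests of $j$ cherries. For larger $j$ put $F_j=0$. Define
\[
Y_j=K^{-j/2}\sum_{\alpha\text{ a forest of }j\text{ cherries}}H_\alpha(\W),\qquad Y=Y_1.
\]
For fixed $j$ there are $(1+o(1))K^j/j!$ such forests, so $\|Y_j\|_2^2\to1/j!$.

\begin{prop}\label{prop:large}
Suppose that $\log^4n\le k=O(n^{3/4}/\sqrt{\log n})$. In the orthogonal decomposition
\[
\Lambda=1+S+\sum_{j\ge1}F_j+R
\]
we have $\|R\|_2^2=o(\var\Lambda)$, and $\|F_j\|_2^2\le(C\tau/j)^j$ for all $j$. For each fixed $j$,
\begin{equation}\label{eq:Fj}
\|F_j-(-\sqrt\tau)^jY_j\|_2=o(\tau^{j/2}).
\end{equation}
\end{prop}

\begin{proof}
In this range $\mu\to0$, $k\le n^{3/4}$ and $n^{-3}\le\tau=O(1)$. Equation \eqref{eq:Fj} follows from Lemma~\ref{lem:fixed}. In particular $\var\Lambda\ge(1-o(1))\tau$.

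For $v\le1/\mu$, apply Proposition~\ref{prop:few} with $\theta=1/(\mu v)$. This is allowed because $\theta v=k/b^2\le k/100$. For every real $d\ge0$ we obtain
\begin{equation}\label{eq:vd}
\cE(v(\alpha)=v,\ |\alpha|\ge d)\le\Bigl(\frac{Ck^2}{nv}\Bigr)^v(\mu v)^d.
\end{equation}
When $d=2v/3$, the right side is at most $(C\tau/v)^{v/3}$, since $k^6\mu^2/n^3\sim16\tau$. Taking $v=3j$ gives the bound on $F_j$.

Every array contributing to $R$ has $v\ge3$ and falls under at least one of four cases.

\smallskip\noindent\textbf{Case 1.} $v>1/\mu$. For $1/\mu<v\le k/100$ we have
\[
\frac{Ck^2}{nv}e^{7\mu v}\le Cb^2\delta\,e^{0.07b^2}\le\delta^{1/2}.
\]
By Propositions~\ref{prop:few} and~\ref{prop:many}, the weight is at most $2\delta^{1/(2\mu)}+\delta^{k/2000}$. As $\delta\le n^{-1/4}$, this is $o(n^{-3})$.

\smallskip\noindent\textbf{Case 2.} $v\le1/\mu$ and $|\alpha|>\sqrt k$. Since $k^{5/2}b^2/n^2\le n^{-1/8}b^2$, the right side of \eqref{eq:vd} at $d=v/2$ satisfies
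\[
\Bigl(\frac{Ck^3b^2}{n^2v}\Bigr)^{v/2}\le\Bigl(\frac{n^{-1/10}\sqrt k}{v}\Bigr)^{v/2}.
\]
Every array has $|\alpha|\ge v/2$. So the values $v\ge\sqrt k$ contribute at most $\sum_{v\ge\sqrt k}n^{-v/20}=o(n^{-3})$.

For $v<\sqrt k$, use \eqref{eq:vd} with $d=(v+\sqrt k)/2$. Each such $v$ contributes at most
\[
(\sqrt k/v)^{v/2}(\mu\sqrt k)^{\sqrt k/2}\le(eb^2/\sqrt k)^{\sqrt k/2}\le e^{-\sqrt k}.
\]
The total is $o(n^{-3})$ because $\sqrt k\ge\log^2n$.

\smallskip\noindent\textbf{Case 3.} $|\alpha|\le\sqrt k$ and $\alpha$ has an isolated edge. By Lemma~\ref{lem:iso}, the weight is at most $4\delta\var\Lambda$.

\smallskip\noindent\textbf{Case 4.} $v\le1/\mu$, and $\alpha$ has no isolated edge and is not a cherry forest. A connected component with $d\ge2$ edges has at most $d+1\le3d/2$ vertices, and it has $3d/2$ vertices only if it is a cherry. Hence $3|\alpha|\ge2v+1$. By \eqref{eq:vd}, the weight is at most
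\[
\sum_{v\ge3}(C\tau/v)^{v/3}(\mu v)^{1/3}=O(\tau\mu^{1/3})=o(\tau).
\]

In all four cases the weight is $o(\var\Lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
Part (a) follows from Proposition~\ref{prop:small}.

In part (b) we have $\mu=O(1)$ and $\mu\sim2\log(n/k)/k$. Since $\psi(x)/x$ extends to a continuous positive function on $[0,\infty)$, Lemma~\ref{lem:S} shows that $\|S\|_2^2$ is asymptotic to the first term in the bracket. By passing to subsequences, we may assume that either $k<\log^4n$ throughout or $k\ge\log^4n$ throughout.

In the first case $e^\tau-1=n^{-3+o(1)}$ is negligible, and Proposition~\ref{prop:small} gives the result. In the second case, Proposition~\ref{prop:large} and dominated convergence give $\sum_j\|F_j\|_2^2=e^\tau-1+o(\tau)$. The result follows by orthogonality.\qed

\section{Proof of the Limit Theorems}\label{sec:clt}

\subsection{The quadratic statistic}

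\begin{lem}\label{lem:Y}
We have $Y\Rightarrow Z$, and $\|Y_j-H_j(Y)/j!\|_2\to0$ for each fixed $j$.
\end{lem}

\begin{proof}
The variable $2\sqrt K\,Y$ is the quadratic form in the entries of $\W$ with matrix $\mathbf J\otimes\mathrm{Id}+\mathrm{Id}\otimes\mathbf J-2\,\mathrm{Id}$, where $\mathbf J$ is the $n\times n$ all-ones matrix. This matrix has trace zero and norm at most $2n$. Hence $Y=\sum_i\lambda_i(Z_i^2-1)$ with independent standard Gaussians $Z_i$ and $\max_i|\lambda_i|=O(n^{-1/2})$. Since $\var Y=1$, Lindeberg's theorem gives $Y\Rightarrow Z$. By (F1) all moments converge, so $\|H_j(Y)\|_2^2\to j!$.

A forest of $j$ cherries splits into cherries in only one way. Its monomial therefore has coefficient $j!K^{-j/2}$ in $Y^j$. This monomial is multilinear of degree $2j$, so it is orthogonal to every other monomial of degree at most $2j$. Thus $\E[Y_jH_j(Y)]=j!\|Y_j\|_2^2\to1$, and
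\[
\|Y_j-H_j(Y)/j!\|_2^2\to\frac1{j!}-\frac2{j!}+\frac1{j!}=0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:tau}, $\tau\to\gamma^4/64$ in all three cases.

\smallskip\noindent(a) First let $k=n^{o(1)}$. By Proposition~\ref{prop:small} and (F3), the variable $S/\|S\|_2$ is within Wasserstein distance $n^{-1+o(1)}$ of $Z$. Moreover,
\[
\bigl\|\tilde L_n(k)-S/\|S\|_2\bigr\|_2\le\frac{2\|\Lambda-1-S\|_2}{\|S\|_2}\le n^{-1/2+o(1)}.
\]
This proves the stated rate.

By passing to subsequences, it remains to treat $k\ge\log^4n$ with $\tau\to0$. Put $Y'=(6n^2)^{-1/2}\sum_eH_3(w_e)$. Proposition~\ref{prop:large} gives $\sum_{j\ge2}\|F_j\|_2^2=O(\tau^2)$. Together with Lemma~\ref{lem:S} and \eqref{eq:Fj}, it shows that
\[
\|\tilde L_n(k)-x_nY-x'_nY'\|_2\to0
\]
for deterministic $x_n,x'_n$ with $x_n^2+x_n'^2\to1$. The variables $Y$ and $Y'$ lie in the second and third chaos and have unit variance. Both are asymptotically standard Gaussian, by Lemma~\ref{lem:Y} and the classical central limit theorem. By (F2) they converge jointly to independent Gaussians. Hence $\tilde L_n(k)\Rightarrow Z$.

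\smallskip\noindent(b) Put $\sigma=\gamma^2/8$, so that $\tau\to\sigma^2$. By Theorem~\ref{thm:var}, $\var\Lambda$ is bounded, so $\|R\|_2\to0$. By Lemma~\ref{lem:S}, $\|S\|_2\to0$. For each fixed $\ell$, equation \eqref{eq:Fj} and Lemma~\ref{lem:Y} give
\[
1+\sum_{j=1}^\ell F_j\Rightarrow\sum_{j=0}^\ell\frac{(-\sigma)^jH_j(Z)}{j!}.
\]
The omitted terms have squared norm at most $\sum_{j>\ell}(C\tau/j)^j$, which tends to zero as $\ell\to\infty$, uniformly in large $n$. By \eqref{eq:gen}, $\Lambda\Rightarrow e^{-\sigma Z-\sigma^2/2}$. This is the stated law, by the symmetry of $Z$.

\smallskip\noindent(c) Lemma~\ref{lem:fixed} holds whenever $k\to\infty$ and $k=o(n)$, and it gives
\begin{equation}\label{eq:LY}
\E[\Lambda Y]\sim-\sqrt\tau.
\end{equation}
We next compute $\E[\Lambda Y^2]=K^{-1}\sum_{\alpha,\alpha'}\E[\Lambda H_\alpha H_{\alpha'}]$, where the sum is over ordered pairs of cherries. Use $w_e^2=H_2(w_e)+1$ on shared edges, and recall that $a_2=0$. The summand equals $c(\alpha+\alpha')$, plus $1$ if $\alpha=\alpha'$, and plus $c(\alpha+\alpha'-2e)$ if the two cherries share exactly one edge $e$. By Lemma~\ref{lem:fixed}, the contributions to $\E[\Lambda Y^2]$ are as follows.
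\begin{itemize}
\item The $(1+o(1))K^2$ vertex-disjoint pairs give $(1+o(1))\tau$.
\item For each $v\le5$ there are $O(n^v)$ pairs with $v(\alpha+\alpha')=v$. Their terms $c(\alpha+\alpha')$ give $O(k^5\mu^2/n^3)=O(\tau/k)$.
\item There are $O(n^4)$ pairs sharing exactly one edge. Each additional term is $O(\delta^3\mu)$, so these give $O(\delta^2b^2)=o(1)$.
\item The constants give $1$.
\end{itemize}
Thus, under the probability measure $\Lambda\,d\pr$, the variable $Y$ has mean $-(1+o(1))\sqrt\tau$ and variance $o(\tau)$. Let $B=\{Y\ge-\sqrt\tau/2\}$. Chebyshev's inequality under the two measures gives $\pr(B^c)\le4/\tau\to0$ and $\E[\Lambda1_B]\to0$. Hence $\Lambda\to0$ in probability.

\smallskip
Finally, \eqref{eq:LY} and Cauchy--Schwarz give $\var\Lambda\ge(1-o(1))\tau$. In cases (b) and (c), the variable $\tilde L_n(k)\ge-(\var\Lambda)^{-1/2}$ is therefore bounded below by a constant. It cannot converge in distribution to $Z$.\qed

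\subsection{Proof of Corollary~\ref{cor}}
(a) Every subsequence has a further subsequence along which either $k$ is constant, or $k\to\infty$ and $k\sqrt{\log n}/n^{3/4}$ converges in $[0,\infty]$. Apply the fixed-$k$ theorem of \cite{BDN} in the first case and Theorem~\ref{thm:main} in the second.

(b) Suppose the claim fails for some $\varepsilon$. Then there are $k_j\to\infty$ and increasing $n_j\ge e^{k_j}$ with $d_{\mathcal W}(\tilde L_{n_j}(k_j),Z)>n_j^{-1/2+\varepsilon}$. This contradicts Theorem~\ref{thm:main}(a).\qed

\end{document}
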